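# How Many Branches Does a Bounded Suboptimal Policy Need on a Random Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-PPCP plans under missing information by growing a policy tree, at most one branch per search. It is fast only if a small tree is nearly optimal. We ask when such a tree exists. Our maps are square lattices of rooms in which each door is independently known to be open with probability $p$. The other doors are hidden, and each is blocked with probability $1/2$. Start and goal are at lattice distance $L$ and are conditioned to be joined by known doors. The following bounds hold with high probability for all $1\le k\le L$. For $p>1/2$, a policy with $2^k$ branches saves $O(k\log(eL/k))$ in expected cost over the shortest known route. This order is attained when $p$ is also below the oriented percolation threshold, about $0.645$. In that range the required number of branches jumps from one to exponentially many as the suboptimality factor falls below a threshold. At $p=1/2$, the best cost with $2^k$ branches is $L(L/k)^{\Theta(1)}$, and every fixed suboptimality factor requires exponentially many branches.

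## Introduction

A robot with an incomplete map can follow a route that it knows to be open, or it can try a shortcut that may be blocked. Each attempt splits its policy in two. PPCP (Likhachev and Stentz 2009) builds policies from deterministic searches. FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) reduces the number of searches by avoiding stochastic transitions whenever a suboptimality factor $\alpha$ allows it.

On its large navigation maps, FAST-PPCP averages between two and six searches. Its reported mean cost is 1.07–1.08 times that of PPCP when 30% of the doors are hidden, and 1.34–1.40 times when 50% are hidden. One half is also the percolation threshold of the square lattice. This suggests a question: *on a typical large map, how much does each additional branch buy, and does something change when half the doors are hidden?*

We answer this question for a lattice model of rooms and doors, assuming that a known route to the goal exists. With fewer than half the doors hidden, that route is within a constant factor of optimal, and polynomially many branches improve it by only $O(\log^2L)$. With exactly half hidden, no constant factor is achievable without exponentially many branches. We give upper and lower bounds in both regimes. In the first regime they match up to constants when more than about 35.5% of the doors are hidden.

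## Related Work

**Planning with Few Contingencies.** Meuleau and Smith (2003) compute optimal plans with a limited number of branches. Navigation with unknown blockages is the Canadian Traveller Problem (Papadimitriou and Yannakakis 1991), whose stochastic version is PSPACE-complete (Fried et al. 2013). We know of no earlier bounds relating cost to policy size on random maps.

**Routing in Percolation.** Distances in supercritical percolation are linear (Antal and Pisztora 1996), and a linear number of local probes finds a route (Angel et al. 2005). Our critical policy adds long stretches without sensing to the local exploration of Angel et al. At criticality, open paths have superlinear length (Aizenman and Burchard 1999). We combine this with a block argument of the kind that Damron and Tang (2016) adapt from Pisztora. Our union bound in Lemma 3 is in the style of greedy lattice animals (Cox et al. 1993).

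**Patterns on Shortest Paths.** The modification method of van den Berg and Kesten (1993) shows that shortest paths meet prescribed local configurations. The closest result to ours is that of Jacquet (2023). Under the same oriented percolation restriction that we use, every fixed valid pattern occurs linearly often, at a rate whose dependence on the pattern is unspecified. We need patterns whose size grows up to order $\log L$, with the correct exponential rate. We obtain this by making many modifications at once and counting preimages, as in Kesten's (1963) pattern theorem.

## Problem Definition, Assumptions and Background

**Example Domain.** Rooms are the vertices of $\mathbb Z^2$ and doors are its edges. In a random *map*, each door is independently *known* with probability $p$ and *hidden* otherwise. Known doors are open. Given the map, each hidden door is independently blocked with probability $1/2$.

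Moving through a door known to be open costs 1. Trying a door of unknown status is a *stochastic transition*. If the door is open, the robot passes at cost 1. Otherwise it stays and pays 2. Sensing is perfect, and the open outcome is clearly preferred, since the robot can step back and imitate the blocked outcome.

**Problem Definition and Assumptions.** The robot sees the map and travels from $0$ to $x$, where $L=\|x\|_1$. We condition on the event $0\leftrightarrow x$ that known doors join the two. A *policy* is a finite decision tree whose branches all end at $x$. Its *size* is its number of leaves. We write:

- $V(k)$ for the least expected cost of a policy of size at most $2^k$;
- $D=V(0)$ for the length of a shortest known route, which we call a *geodesic*;
- $V^*\ge L$ for the infimum of the expected cost over all policies;
- $s(\alpha)$ for the least size of a policy with expected cost at most $\alpha V^*$.

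A planner that adds at most one branch per search, as FAST-PPCP does, needs at least $s(\alpha)$ searches to return such a policy.

Paths are self-avoiding and may use hidden doors unless they are called known. A path $\gamma$ has length $|\gamma|$ and uses $t(\gamma)$ hidden doors. It is *monotone* if its length equals the $\ell_1$ distance between its ends. Positive constants $c,C$ depend only on $p$ and may change from line to line. *With high probability* (whp) means with probability tending to 1 as $L\to\infty$, uniformly in $x$ and conditionally on $0\leftrightarrow x$. The symbol $\mathbb P$ denotes unconditioned probability.

**Percolation Background.** For a set $Q$ of doors, a *$Q$-cluster* is a maximal set of lattice faces connected by steps across doors of $Q$. Let $\vec p_c$ be the threshold of oriented bond percolation, numerically about $0.645$. We use the BK inequality and four known facts. Grimmett (1999) covers the BK inequality, F1 and F3.

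- **F1.** If $Q$ contains each door independently with probability below $1/2$, the size of the $Q$-cluster of a given face has a finite exponential moment. For $p>1/2$, we have $\mathbb P(0\leftrightarrow x)\ge c$.
- **F2** (Durrett 1984). For $p<\vec p_c$, a known monotone path of $m$ steps starts at a given room with probability at most $Ce^{-cm}$.
- **F3** (Russo–Seymour–Welsh estimates). For $p=1/2$ there is $\beta\in(0,1)$ such that, for $1\le a\le b$, the probability that no known circuit in $[-b,b]^2$ surrounds $[-a,a]^2$ is at most $C(a/b)^\beta$. Also $\mathbb P(0\leftrightarrow x)\ge L^{-C}$ for $L\ge2$.
- **F4** (Aizenman and Burchard 1999, Theorem 1.3, Eq. (1.21) and Appendix). For $p=1/2$ there is $\zeta>1$ with the following property. With probability tending to 1 as $r\to\infty$, every known path in $[-r,2r]^2$ of $\ell_\infty$ diameter at least $r$ has at least $r^\zeta$ steps.

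## Trading Branches for Cost

### Operation and Intuition in a Nutshell

**What a Small Tree Can Do.** A tree with $2^k$ leaves makes at most $k$ stochastic transitions on average. To bound its cost from below, it therefore suffices to study how much $k$ hidden doors can shorten a path.

**Above the Threshold.** For $p>1/2$, hidden doors form obstacles whose sizes have exponential tails. The $k$ largest obstacles along a path of length $O(L)$ have total size $O(k\log(eL/k))$. Walking around them gives a known route, which limits the saving.

**Hairpins.** An *$\ell$-hairpin* is a subpath of $2\ell+1$ steps whose ends are adjacent rooms. For $\ell\ge1$, the door between the ends of a hairpin on a geodesic must be hidden. [**Ex.** The geodesic goes $\ell$ rooms up, one across, and $\ell$ down. Trying the door across the bottom saves $2\ell$ or wastes 2, for an expected saving of $\ell-1$.] The main step of our analysis finds a geodesic with $k$ hairpins of length of order $\log(L/k)$, for $1/2<p<\vec p_c$.

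**At the Threshold.** For $p=1/2$, known paths wind on every scale. A policy that senses once per distance $r$ must follow such paths at scale $r$, and it loses a power of $r$. Conversely, following known paths within distance $r$ of a direct route reduces the amount of sensing by a power of $r$.

## Theoretical Analysis

Full proofs are in Appendices A–C.

**Theorem 1.** *Let $1/2<p<1$. Whp, $D\le CL$, and for all integers $1\le k\le L$,*
$$D-V(k)\le Ck\log(eL/k).$$
*If also $p<\vec p_c$, then whp, for all these $k$,*
$$D-V(k)\ge ck\log(eL/k).$$

The second bound cannot hold for all goals when $p>\vec p_c$. For $x=(n,n)$, a known monotone route then exists with probability bounded away from zero (Durrett 1984), and in that case $D=V^*$.

Put $\alpha_c=D/V^*$, so that $s(\alpha)=1$ exactly when $\alpha\ge\alpha_c$.

**Corollary 1.** *Let $1/2<p<1$. Whp, $\alpha_c\le C$, and*
$$\log s(\alpha_c-\delta)\ge \frac{c\,\delta L}{\log(e/\delta)}\qquad\text{for all }0<\delta\le\min(1,\alpha_c-1).$$
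*If also $p<\vec p_c$, there is $\delta_0>0$ such that whp $\alpha_c>1+\delta_0$ and*
$$\log s(\alpha_c-\delta)=\Theta\!\left(\frac{\delta L}{\log(e/\delta)}\right)\qquad\text{for all }\frac{\log L}{L}\le\delta\le\delta_0 .$$

**Theorem 2.** *Let $p=1/2$. There are constants $0<\sigma\le\tau$ such that whp, for all integers $1\le k\le L$,*
$$cL(L/k)^{\sigma}\le V(k)\le CL(L/k)^{\tau}.$$

**Corollary 2.** *Let $p=1/2$. Whp, $V^*\le CL$, and for all $C\le\alpha\le L^c$,*
$$L\alpha^{-C}\le\log_2s(\alpha)\le L\alpha^{-c}.$$
*In particular, every fixed $\alpha\ge1$ requires $2^{\Omega(L)}$ branches.*

## Conclusion and Limitations

In this model, a constant number of branches gives a constant-factor guarantee when fewer than half the doors are hidden, and fails to do so when exactly half are. This is consistent with the FAST-PPCP experiments, although their maps are not drawn from our model and we ran no experiments.

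Our upper bounds show that policies exist; we do not claim that FAST-PPCP finds them. Our lower bounds concern trees. The hairpin policy has a description of linear size if its branches may merge, so merging is a way around them. We leave open the exact exponent in Theorem 2, and the matching bound in Theorem 1 for $p\ge\vec p_c$ in directions outside the oriented percolation cone.

## Appendix A: What Few Branches Can Save

Write $\psi(k)=k\log(eL/k)$. This function increases on $[1,L]$ and satisfies $\max(k,\log L)\le\psi(k)\le L$ there.

**Lemma 1.** *Let $a,b\ge0$. If $a|\gamma|+b\,t(\gamma)\ge A$ for every path $\gamma$ from $0$ to $x$, then $aV(k)+bk\ge A$.*

*Proof.* Take a policy of size at most $2^k$. A branch with $T$ stochastic transitions has probability $2^{-T}$. Hence $\mathbb ET$ is the entropy of the leaf reached, which is at most $k$. Erasing loops from the robot's walk gives a path whose length is at most the cost of the branch and which has at most $T$ hidden doors. Apply the hypothesis and take expectations. ∎

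**Lemma 2.** *Let $\gamma$ be a path from $u$ to $v\neq u$, and suppose some path from $u$ to $v$ avoids a set $Q$ of doors. Let $\mathcal K$ be a finite set of faces that is a union of $Q$-clusters. Then some path from $u$ to $v$ uses only doors of $\gamma$ and doors bounding faces of $\mathcal K$, and uses no door of $Q$ that bounds a face of $\mathcal K$.*

*Proof.* Add sets of doors modulo 2. Let $\gamma_0$ be the path avoiding $Q$. Then $\gamma+\gamma_0$ has even degrees, so it is the boundary $\partial\Phi$ of a finite set $\Phi$ of faces. The set $\gamma'=\gamma+\partial(\Phi\cap\mathcal K)$ has odd degree exactly at $u$ and $v$, so it contains a path between them.

If $e\in Q$ bounds a face of $\mathcal K$, then both faces of $e$ lie in $\mathcal K$. Thus
$$e\in\partial(\Phi\cap\mathcal K)\iff e\in\partial\Phi\iff e\in\gamma,$$
and so $e\notin\gamma'$. ∎

**Lemma 3.** *Let $p>1/2$. Whp, for every integer $1\le k\le L$ and every path $\gamma$ from $0$ to $x$,*
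$$D\le(1+4k/L)|\gamma|+C\,(t(\gamma)+k)\log(eL/k).\tag{1}$$

*Proof.* Let $Q$ be the set of hidden doors. Name each face by its lower-left corner, and let $K(z)$ be the $Q$-cluster of face $z$. By F1, $M=\mathbb Ee^{\kappa|K(0)|}<\infty$ for some $\kappa>0$.

Reveal the clusters of $z_1,\dots,z_j$ in turn. Each new cluster lies outside the earlier ones, so it is stochastically dominated by an unconditioned cluster. Therefore
$$\mathbb E\Big[e^{\kappa\sum_i|K(z_i)|};\ \text{the clusters are distinct}\Big]\le M^j.$$

Put $\eta=k/L$. Since $\sum_z e^{-\kappa\eta\|z\|_1}\le C\eta^{-2}$, we can choose $a=C\log(e/\eta)$ so that $Me^{-\kappa a}\sum_ze^{-\kappa\eta\|z\|_1}\le1/2$. Set $z_0=0$. By Markov's inequality and a union bound, the inequality
$$\sum_{i=1}^j|K(z_i)|\le aj+\eta\sum_{i=1}^j\|z_i-z_{i-1}\|_1+\psi(k)\tag{2}$$
holds for all sequences of faces in distinct clusters, except with probability $e^{-\kappa\psi(k)}\sum_{j\ge1}2^{-j}$. Summing over $k$ gives $O(L^{-\kappa/2})$. By F1, the conditioning changes this by at most a constant factor.

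Let $\mathcal K$ be the union of the clusters containing the faces of the hidden doors of $\gamma$. For each of these $j\le t(\gamma)$ clusters choose one such door. One face of that door is named by an endpoint of the door. In order along $\gamma$, these names satisfy $\sum_i\|z_i-z_{i-1}\|_1\le|\gamma|$. Lemma 2 gives $D\le|\gamma|+4|\mathcal K|$, and (2) gives (1). ∎

*Proof of the first part of Theorem 1.* Taking $k=L$ and a monotone $\gamma$ in (1) gives $D\le C_0L$ for a constant $C_0$. Lemma 1 applied to (1) gives
$$D\le(1+4k/L)V(k)+2C\psi(k).$$
Since $V(k)\le D\le C_0L$, we obtain $D-V(k)\le4C_0k+2C\psi(k)=O(\psi(k))$. ∎

## Appendix B: Hairpins on Geodesics

Throughout this appendix, $1/2<p<\vec p_c$. Let $\Gamma$ be the first geodesic in a fixed ordering of paths.

**Lemma 4.** *There is a constant $m$ such that whp, when $\Gamma$ is cut into consecutive pieces of $m$ steps and the remainder is discarded, at least half of the pieces are not monotone.*

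*Proof.* Consider known paths from $0$ made of $n$ pieces. There are at most $(2m+1)^{2n}$ choices for the ends of the pieces, and $2^n$ choices of which pieces are monotone. The pieces share no doors. By F2 and the BK inequality, the probability that some such path has at least $n/2$ monotone pieces is at most
$$\big[2(2m+1)^2(Ce^{-cm})^{1/2}\big]^n.$$
For large $m$ this is at most $e^{-n}$. Sum over $n\ge\lfloor L/m\rfloor$. ∎

For an integer $1\le\ell\le\log L$, put $w=24m\ell$. A *site* is a lattice rectangle $R$ such that:

- both sides of $R$ have length at least $2\ell+2$;
- the $\ell_1$ diameter of $R$ is less than $w-2\ell$;
- the first and last rooms $u,v$ of $\Gamma$ in $R$ are at least $w$ steps apart along $\Gamma$.

The subpath $\Gamma[u,v]$ is the *span* of the site. Sites are *disjoint* if their rectangles share no rooms and their spans share no doors.

**Lemma 5.** *Whp, for every $1\le\ell\le\log L$, there are $N=\lceil cL/\ell^3\rceil$ pairwise disjoint sites.*

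*Proof.* Group the pieces of Lemma 4 into blocks of $24\ell$ pieces. Call a block *wasteful* if at least $6\ell$ of its pieces are not monotone. If there are $n$ pieces and $W$ of them lie in wasteful blocks, then $n/2\le W+(n-W)/4+24\ell$. So for large $L$, the wasteful blocks cover at least $D/4$ doors.

The ends of a non-monotone piece are at $\ell_1$ distance at most $m-2$. The ends of a wasteful block are therefore at distance at most $w-12\ell$. Enlarge their bounding rectangle by $\ell+1$ on each side. The result has diameter at most $w-4\ell$, so it is a site whose span contains the block.

Take a minimal subfamily of these spans with the same union, and keep the better of its two alternating subfamilies. This gives $n'$ spans that share no doors and have total length at least $D/8$. Replace each by a monotone path, which has length less than $w$, and erase loops. We get a path $\gamma$ with
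$$|\gamma|\le7D/8+n'w,\qquad t(\gamma)\le n'w.$$
Apply (1) with $k=\lfloor\varepsilon L\rfloor$ for a small constant $\varepsilon$. Since $L\le D$, it gives $D\le0.95D+Cn'w$. Hence $n'\ge cL/w$.

The spans start at distinct rooms, and two rectangles can meet only if their spans start within distance $2w$. Each rectangle thus meets $O(w^2)$ others. A greedy selection leaves at least $cL/w^3$ disjoint sites. ∎

**Lemma 6.** *There is a constant $C_1\ge1$ such that the following holds whp. For every integer $k\ge1$ with*
$$\ell:=\Big\lfloor\frac{\log(L/k)}{2C_1}\Big\rfloor\ge2,$$
*some geodesic contains $k$ $\ell$-hairpins that share no doors.*

*Proof.* Fix $k$ and $\ell$. Let $\mathcal B$ be the event that $D\le C_0L$, that there are $N$ disjoint sites, and that no geodesic has the required hairpins. This event depends only on the doors in a box of radius $C_0L+w+1$. We regard maps as finite configurations in that box.

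**Corridors.** In each site we join $u$ to $v$ by a path that contains an $\ell$-hairpin and has length $\|u-v\|_1+2\ell<w$. By symmetry, assume $|u_1-v_1|\ge|u_2-v_2|$. Take an L-shaped path and replace one horizontal door by the other three sides of a $1\times\ell$ rectangle.

- If $|u_1-v_1|\ge2$, move horizontally first and replace the first door, upwards or downwards as space permits.
- Otherwise $u$ and $v$ lie on one face. The site extends at least $\ell$ above the higher of their rows or below the lower one. Put the horizontal door on that row and extend it outwards.

In both cases the path is self-avoiding and stays in the site. Call it the *corridor* of the site.

**Modification.** For each map $\omega\in\mathcal B$, fix $N$ disjoint sites and their corridors $\sigma_i$, running from $u_i$ to $v_i$. For a set $I$ of $k$ sites, define a map $\omega^I$ as follows. For each $i\in I$, make the doors of $\sigma_i$ known, and hide all other doors at the inner rooms of $\sigma_i$.

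These instructions are consistent because the rectangles are disjoint. They do not change the doors of $\Gamma$ outside the chosen spans, by the definition of first and last rooms. For the same reason, neither $0$ nor $x$ is an inner room of a corridor. Replacing the chosen spans by their corridors thus gives a known route in $\omega^I$ of length $D-\sum_{i\in I}g_i$, where
$$g_i=|\Gamma[u_i,v_i]|-|\sigma_i|>0.$$

**Every new geodesic uses all $k$ corridors.** A known path from $0$ to $x$ in $\omega^I$ consists of whole corridors and unchanged doors. Let $\phi(z)$ be the known distance from $0$ to $z$ in $\omega$. An unchanged door increases $\phi$ by at most 1. Corridor $i$ increases $\phi$ by $|\sigma_i|+g_i$ when traversed forwards, and decreases it when traversed backwards.

The length of the path is therefore at least $D-\sum g_i$, where the sum is over the corridors traversed forwards. So every geodesic $\Gamma'$ of $\omega^I$ traverses all $k$ corridors forwards. Moreover, restoring the spans turns $\Gamma'$ into a known walk of length $D$ in $\omega$, which is a geodesic of $\omega$.

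That geodesic has fewer than $(2\ell+1)k$ $\ell$-hairpins. Otherwise $k$ of them would have starting indices congruent modulo $2\ell+1$, and would share no doors. At most $w+2\ell$ hairpins of $\Gamma'$ use a door of any given corridor. Hence $\Gamma'$ has at most $k(w+4\ell+1)\le2wk$ $\ell$-hairpins.

**Counting.** Given $\omega'=\omega^I$, take its first geodesic. The corridors are $k$ subpaths of it, each of length less than $w$ and each containing a hairpin. So there are at most
$$\binom{2wk}{k}w^{2k}\le(2ew^3)^k$$
possibilities for the set of corridors.

The corridors determine a set of at most $4wk$ doors outside which $\omega$ and $\omega'$ agree. All maps $\omega$ with this property have total probability at most $(1-p)^{-4wk}\,\mathbb P(\omega')$, since $1-p<p$. Together with $\omega$, the corridors also determine $I$. Summing $\mathbb P(\omega)$ over all pairs $(\omega,I)$ gives
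$$\binom Nk\mathbb P(\mathcal B)\le\big(2ew^3(1-p)^{-4w}\big)^k.$$

Choose $C_1$ so that $2ew^3(1-p)^{-4w}/N\le e^{C_1\ell}/L$ for all $\ell\ge1$. Our choice of $\ell$ gives $e^{C_1\ell}k/L\le\sqrt{k/L}<1$, so in particular $k\le N$. Using $\binom Nk\ge(N/k)^k$, we obtain
$$\mathbb P(\mathcal B)\le(k/L)^{k/2}.$$
The sum of these bounds over $1\le k\le e^{-4C_1}L$ is $O(L^{-1/2})$. Lemma 5 and the bound $D\le C_0L$ finish the proof. ∎

*Proof of the second part of Theorem 1.* Let $k\le e^{-4C_1}L$, and follow the geodesic from Lemma 6. At the start of each of its $k$ hairpins, try the door that closes the hairpin. If the door is blocked, walk around.

The $k$ doors are distinct and hidden. This policy therefore has size $2^k$ and expected cost $D-k(\ell-1)\le D-c\psi(k)$. For larger $k\le L$, use the policy for $\lfloor e^{-4C_1}L\rfloor$ and the bound $\psi(k)\le L$. ∎

*Proof of Corollary 1.* We have $L\le V^*\le D\le C_0L$, so $\alpha_c\le C_0$. A policy meets the factor $\alpha_c-\delta$ exactly when it saves at least $\delta V^*$ relative to $D$.

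Let such a policy have size $s\ge2$, and put $k=\lceil\log_2s\rceil\le2\log_2s$. Either $k>L$, or Theorem 1 gives $\delta L\le C\psi(k)$. In both cases $k\ge c\delta L/\log(e/\delta)$.

Now let $p<\vec p_c$. Taking $k=L$ in Theorem 1 gives $\alpha_c\ge1+c$. Next take $k=\lceil C'\delta L/\log(e/\delta)\rceil$ for a large constant $C'$. For small enough $\delta_0$, we have $k\le L$ and $c\psi(k)\ge C_0\delta L\ge\delta V^*$. The rounding costs only a constant factor, because $\delta\ge(\log L)/L$. ∎

## Appendix C: The Critical Map

Throughout this appendix, $p=1/2$. An event is *negligible* if its probability is $O(L^{-A})$ for every $A$. By F3, it stays negligible after conditioning on $0\leftrightarrow x$.

*Proof of the lower bound in Theorem 2.* Partition the rooms into cells $rz+[0,r)^2$, for $z\in\mathbb Z^2$. A cell is *fast* if some known path starts in it and reaches $\ell_\infty$ distance $r$ from its start in fewer than $r^\zeta$ steps. This depends only on the surrounding $3\times3$ block of cells. Cells whose indices are congruent modulo 3 have disjoint blocks and are therefore independent. Fix $\varepsilon>0$ with $4^{90}2^{10}\varepsilon^5\le1/e$. By F4, a cell is fast with probability at most $\varepsilon$ once $r$ is at least some $r_0$.

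Let $\sqrt L\le k\le L/(200r_0)$ and $r=\lfloor L/(200k)\rfloor$. There are at most $4^{90k}$ self-avoiding sequences of $90k$ adjacent cells that start at the cell of $0$. In each, fix $10k$ cells from one congruence class. The probability that some sequence has at least $5k$ fast cells among those fixed is at most
$$4^{90k}2^{10k}\varepsilon^{5k}\le e^{-k}.$$
The union of these events over $k\ge\sqrt L$ is negligible. Assume that none occurs.

Since $\|x\|_\infty\ge100kr$, the cells visited by any path $\gamma$ from $0$ to $x$ contain such a sequence. So $\gamma$ visits $5k$ cells that are not fast and have disjoint blocks. From a room in each of them, follow $\gamma$ forwards or backwards until it first reaches $\ell_\infty$ distance $r$. These subpaths are disjoint, and each has a hidden door or at least $r^\zeta$ steps. Thus
$$|\gamma|+r^\zeta t(\gamma)\ge5kr^\zeta .$$
Lemma 1 gives $V(k)\ge4kr^\zeta\ge cL(L/k)^{\zeta-1}$.

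For $k>L/(200r_0)$, use $V(k)\ge L$. For $k<\sqrt L$, use $V(k)\ge V(\lceil\sqrt L\rceil)$. The bound follows for all $k$, with $\sigma=(\zeta-1)/2$. ∎

*Proof of the upper bound in Theorem 2.* Fix a monotone path $y_0=0,\dots,y_L=x$ and an integer $1\le r\le L^{1/4}$. Balls are taken in the $\ell_\infty$ norm. The *tube* consists of the known doors with both ends within distance $r$ of this path. It has $O(Lr)$ rooms. Let $f(z)$ be the largest $j$ such that $z$ equals $y_j$ or is joined to it in the tube, with $f(z)=-1$ if there is no such $j$.

**The policy.** First move through the tube to $y_{f(0)}$. While at $y_i$ with $i<L$, perform the following *round*.

1. Run depth-first explorations of the open doors in the balls of radius $1,2,4,\dots$ about $y_i$, stopping on entering a room $z$ with $f(z)>i$.
2. Take a shortest path in the tube from $z$ to $y_{f(z)}$.

When a round starts at $y_i$, every room visited so far has $f\le i$. Each component of the tube is used in at most one tube move, so these moves cost $O(Lr)$ in total.

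**Cost of a round.** Let $Q$ be the set of blocked doors. Let $\kappa_i$ be the size of the $Q$-cluster of a fixed face bounded by the door $y_iy_{i+1}$. We claim that an open path of length at most $4\kappa_i$ leads from $y_i$ to some $y_j$ with $j>i$.

This is immediate if the door $y_iy_{i+1}$ is open. Otherwise apply Lemma 2 to that cluster and the path $y_i,\dots,y_L$. The lemma applies because the robot could return to $0$ and take a known route. Until the resulting path first meets a later $y_j$, it uses only open doors bounding faces of the cluster. This proves the claim.

The exploration therefore stops at radius at most $8\kappa_i$. Its cost and its number of stochastic transitions are both $O(\kappa_i^2)$.

**Where rounds can start.** Call $i$ *shielded* if the ball of radius $r$ about $y_i$ contains neither $0$ nor $x$, and contains a known circuit with $y_i$ strictly inside. No round starts at a shielded index. Indeed, the robot would already have visited a room $z$ of the circuit. The circuit lies in the tube and meets some $y_j$ with $j>i$, so $f(z)>i$, a contradiction. Hence
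$$\text{cost}\le C\Big(Lr+\sum_i\kappa_i^2\Big),\qquad \text{stochastic transitions}\le C\sum_{i\text{ not shielded}}\kappa_i^2 .\tag{3}$$

**Concentration.** Draw the map and the door statuses together, without conditioning. Doors are then blocked independently with probability $1/4$. By F1, outside a negligible event all $\kappa_i$ are at most $h=\lceil\log^2L\rceil$. Put
$$Y_i=\mathbf 1\{i\text{ not shielded}\}\,\min(\kappa_i,h)^2 .$$
By F1, F3 and Cauchy–Schwarz, $\mathbb EY_i\le Cr^{-\beta/2}$, except for $O(r)$ indices near the two ends. Those indices contribute $O(rh^2)=O(Lr^{-\beta/2})$ to the sum.

The variable $Y_i$ depends only on doors within distance $R=r+h+2$ of $y_i$. Since $\|y_i-y_j\|_\infty\ge|i-j|/2$, the variables in one residue class modulo $5R$ are independent. Each class has at least $cL^{3/4}$ members. By Hoeffding's inequality, its average exceeds its mean by $r^{-\beta/2}$ with probability at most $\exp(-cL^{1/2}/h^4)$. The same argument without the indicator gives $\sum_i\kappa_i^2\le CL$ outside a negligible event.

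So, outside a negligible event and for all $r\le L^{1/4}$, the right sides in (3) are at most $C_2Lr$ and $C_2Lr^{-\beta/2}$ respectively, for a constant $C_2$.

**Truncation.** By F3, for a large constant $A$, whp a known circuit in $[-L^A,L^A]^2$ surrounds $[-L,L]^2$. A known route can then be diverted along that circuit to stay in the larger box, so $D\le L^{3A}$. By Markov's inequality, for all maps outside a negligible set, the two bounds above fail with probability at most $L^{-3A}$ over the door statuses.

Interrupt the policy when its cost exceeds $C_2Lr$, or when it is about to make more than $C_2Lr^{-\beta/2}$ stochastic transitions. In that case, retrace the walk to $0$ and follow a geodesic. The resulting tree has size at most $2^{C_2Lr^{-\beta/2}}$. Its expected cost is at most
$$2(C_2Lr+2)+L^{-3A}D\le CLr.$$

Given $k$, take $r=\lceil(C_2L/k)^{2/\beta}\rceil$. If $r\le L^{1/4}$, then $V(k)\le CLr$. Otherwise $V(k)\le D\le L^{3A}\le r^{12A}$. In both cases the bound holds with $\tau=24A/\beta$. ∎

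*Proof of Corollary 2.* Taking $k=L$ in Theorem 2 gives $V^*\le CL$. If $V(k)\le\alpha V^*$ with $1\le k\le L$, the lower bound gives $k\ge cL\alpha^{-1/\sigma}$. Conversely, the upper bound gives $V(k)\le\alpha L\le\alpha V^*$ for $k=\lceil L(C/\alpha)^{1/\tau}\rceil$. In the range $C\le\alpha\le L^c$, the constants and the rounding can be absorbed into the exponents. The final claim follows because $s(\alpha)$ is nonincreasing. ∎
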